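\documentclass[11pt, a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{indentfirst}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
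\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\al}{\alpha_{t-}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Generic existence of Radner equilibria with regime-switching-induced stock price shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the stock price shocks that accompany regime switches can be determined by market clearing. We study a continuous-time economy whose only source of risk is a finite-state Markov chain. The investors have different beliefs and unspanned incomes, and maximize expected utility of terminal wealth. Their utility functions are arbitrary, provided that absolute risk aversion is bounded and bounded away from zero. The horizon and the numbers of investors, stocks and regimes are arbitrary, and the market may be incomplete. We prove that a Radner equilibrium exists, both without trading constraint and under a no-shorting constraint, for generic dividends, incomes and beliefs. Here the data are continuous functions of time, and the generic set is a prevalent dense $G_\delta$ set that does not depend on preferences or initial holdings. The equilibrium is described by a system of infinite-dimensional ordinary differential equations (ODEs) whose right-hand side is multivalued. We solve it by constructing a selection of the shocks that is log-Lipschitz on average. An example shows that genericity cannot be dropped in the unconstrained case.
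\end{abstract}

\section{Introduction}
The theory of equilibrium in sequential securities markets goes back to Radner \cite{Ra}, who proved existence on a finite event tree when short sales are bounded. Hart \cite{Ha} showed that equilibria may fail to exist without such bounds, and Duffie and Shafer \cite{DS} proved that they exist for generic economies. In continuous time, comparable results are available for markets that turn out to be complete; see Anderson and Raimondo \cite{AR}, Hugonnier, Malamud and Trubowitz \cite{HMT}, and Kramkov \cite{Kr}.

For incomplete markets in continuous time, the existence theorems known to us rely on special preferences. \v{Z}itkovi\'c \cite{Zi} treated exponential investors in a model with a Brownian motion and one jump. Christensen and Larsen \cite{CL} allowed for stochastic income volatility, Larsen and Sae-Sue \cite{LS} for L\'evy noise, and Escauriaza, Schwarz and Xing \cite{ESX} for endogenous stock volatility, again with exponential utilities. Czichowsky, Herdegen and Martins \cite{CHM} studied mean-variance investors, and Harrison and Kreps \cite{HK} studied, in discrete time, risk-neutral investors who disagree about a Markov chain and cannot sell short. In these models, prices do not depend on the distribution of wealth. They do in the limited participation models of Basak and Cuoco \cite{BC} and Guasoni, Larsen and Leoni \cite{GLL}, which have two investors with logarithmic or power utilities and a single endogenous state variable.

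Regime-switching markets have mostly been studied from the viewpoint of one investor. In Zhou and Yin \cite{ZY}, the regime modulates only the market coefficients. Busch, Korn and Seifried \cite{BKS} and Gassiat, Gozzi and Pham \cite{GGP} also let the stock price jump when the regime changes. Shi and Xu \cite{SX} solved the mean-variance problem in a market with such shocks, with and without a no-shorting constraint; see also Wu, Li, Xiong and Zhang \cite{WLXZ}. In all these works the shocks are given in advance.

In this paper, we start from the shock model of \cite{SX} and let the market determine the shocks. The size of a shock determines the investors' portfolios, the portfolios determine how the shock redistributes wealth, and the new distribution of wealth determines the size of the shock. This loop has to be closed at every instant and for every switch that could occur. We prove that this is possible for generic dividends, incomes and beliefs (Theorem \ref{main}). The theorem covers any number of investors and stocks, any horizon, both trading constraints considered in \cite{SX}, and all utility functions whose absolute risk aversion lies between two positive constants. It requires no smallness condition, no spanning condition and no sunspots. It is thus a continuous-time counterpart of the Duffie--Shafer theorem for Markov chain economies. We are not aware of an earlier existence theorem for such economies with incomplete markets and general wealth effects.

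The main difficulty is that the loop may have several solutions. The ODEs that govern the economy between switches then have a multivalued right-hand side, which need not be convex or have a continuous selection. Convexifying it does not help, because a mixture of two solutions of the loop is in general not a solution. We select a solution by bisection, following a nested sequence of dyadic cubes of nonzero degree. Our key estimate (Lemma \ref{key}) says that, after averaging over a small perturbation of the data, this selection depends on the future of the economy with the modulus $\eta\log(1/\eta)$. This modulus satisfies Osgood's condition. Finally, the oscillations of a generic continuous function perform the averaging by themselves.

Several ingredients are borrowed. The use of Grassmannians and of the degree modulo two is due to \cite{DS}. Bisection guided by the degree is a known method for finding zeros; see Kearfott \cite{Ke}. Dumas and Lyasoff \cite{DL} used a state variable other than current wealth to compute equilibria backward on a tree. Our category argument follows the pattern of Lasota and Yorke \cite{LY}. The idea that irregular perturbations regularize ODEs comes from Davie \cite{Da}, Catellier and Gubinelli \cite{CG}, and Galeati and Gubinelli \cite{GG}; in our problem the irregular vector field is itself part of the unknown.

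The result has limitations. Unlike \cite{SX}, our model has no Brownian motion, and our assumption on preferences excludes quadratic and power utilities. The generic set is built from highly oscillating functions of time, so the theorem does not decide existence for a given economy with constant coefficients or common beliefs. Some restriction on the data is necessary: Theorem \ref{counter} exhibits such an economy, without trading constraint, that has no equilibrium.

The rest of the paper proceeds as follows. In Section \ref{sec:pf}, we formulate the problem, state the main theorem and give the counterexample. Section \ref{sec:system} reduces the problem to a system of ODEs. We construct the selection of the shocks in Section \ref{sec:selection} and solve the system in Section \ref{sec:solve}. Section \ref{sec:conclusion} contains closing remarks.

\section{Problem formulation and its solvability issue}\label{sec:pf}
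We fix a horizon $T>0$ and positive integers $\ell$, $m$ and $n$, the numbers of regimes, stocks and investors. We write $|\cdot|$ for the maximum norm on Euclidean spaces, $M^\top$ for the transpose of $M$, and $\one$ for the vector of ones in $\R^m$. The letter $C$ denotes a positive constant that may change from line to line.

Let $\cM=\{1,\ldots,\ell\}$. For each $i\in\cM$, we fix a set $\cJ_i\subseteq\cM\setminus\{i\}$, possibly empty, of regimes that can follow $i$. Let $\alpha$ be the canonical process on the space of right-continuous step functions $[0,T]\to\cM$ that start at $i_0$ and jump from $i$ only into $\cJ_i$. We use its natural filtration $(\mathcal F_t)$, and we let $N^{ij}$ count the switches from $i$ to $j$. Investor $a\in\{1,\ldots,n\}$ uses the probability $\PP^a$, with expectation $\E^a$, under which $N^{ij}$ has intensity $q^{a,ij}(t)1_{\{\al=i\}}$. The functions $q^{a,ij}$, $j\in\cJ_i$, are continuous and positive, so these probabilities are equivalent.

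\subsection{Problem formulation}
There are a money account, which serves as num\'eraire, and $m$ stocks in unit supply. At time $T$, the stocks pay the dividends $D_T\in\R^m$ and investor $a$ receives the income $I^a_T$, where
\[
D_t=D_0+\sum_{i\in\cM}\sum_{j\in\cJ_i}\int_0^t d^{ij}(s)\dd N^{ij}_s,\qquad
I^a_t=\sum_{i\in\cM}\sum_{j\in\cJ_i}\int_0^t e^{a,ij}(s)\dd N^{ij}_s,
\]
and the functions $d^{ij}$ and $e^{a,ij}$ are continuous. Up to a constant, this form includes every payoff $f_0(\alpha_T)+\int_0^Tf_1(s,\alpha_s)\dd s$ with bounded measurable $f_1$: take the jumps of $f_0(\alpha_t)+\int_t^Tf_1(s,\alpha_t)\dd s$.

We collect the data of the economy in the function $\phi=(\phi^{ij})_{i\in\cM,j\in\cJ_i}$, where
\begin{equation}\label{data}
\phi^{ij}=\big((e^{a,ij})_a,\,-d^{ij},\,(-\log q^{a,ij})_a\big):[0,T]\to\R^n\times\R^m\times\R^n.
\end{equation}
It is an arbitrary element of the Banach space $\cD=C([0,T];\R^K)$ with the supremum norm $\|\cdot\|$, where $K=(2n+m)\sum_i\#\cJ_i$.

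The following assumption on the utility functions is in force throughout.

\begin{assmp}\label{assu}
Each $U_a:\R\to\R$ is twice continuously differentiable with $U_a'>0$, and there is a constant $A\geq1$ such that
\[
1/A\leq-U_a''(x)/U_a'(x)\leq A,\qquad x\in\R,\ a=1,\ldots,n.
\]
\end{assmp}

Thus $u_a:=\log U_a'$ has slope in $[-A,-1/A]$. We normalize $U_a(+\infty)=0$, and then integration gives
\begin{equation}\label{UU}
U_a'/A\leq-U_a\leq AU_a'.
\end{equation}

A \emph{price process} is an $\R^m$-valued adapted process of the form
\begin{equation}\label{price}
\dd S_t=\mu_t\dd t+\sum_{j\in\cJ_{\al}}\gamma_{j,t}\dd N^{\al j}_t,\qquad S_T=D_T,
\end{equation}
with bounded predictable coefficients. The vector $\gamma_{j,t}$ is the price shock caused by a switch to regime $j$ at time $t$.

Investor $a$ starts with cash $\bar x^a\in\R$ and shares $\bar\pi^a\in\R^m_+$, where $\sum_a\bar\pi^a=\one$. The trading constraint set is either $\Pi=\R^m$ (no constraint) or $\Pi=\R^m_+$ (no shorting). The admissible set $\mathcal U^a$ consists of the predictable $\Pi$-valued processes $\pi$, counted in shares, such that
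\[
\E^a\int_0^T\Big(|\pi_t^\top\mu_t|^2+\sum_{j\in\cJ_{\al}}|\pi_t^\top\gamma_{j,t}|^2\Big)\dd t<\infty.
\]
The corresponding wealth, including accrued income, is
\[
X^{a,\pi}_t=\bar x^a+(\bar\pi^a)^\top S_0+\int_0^t\pi_s^\top\dd S_s+I^a_t.
\]

\begin{defn}
A \emph{Radner equilibrium} consists of a price process $S$ and portfolios $\pi^a\in\mathcal U^a$ such that $\sum_a\pi^a=\one$ and, for every $a$, $\pi^a$ maximizes $\E^a[U_a(X^{a,\pi}_T)]$ over $\pi\in\mathcal U^a$.
\end{defn}

In equilibrium we write $X^a=X^{a,\pi^a}$. The goods market clears as well, since $\sum_aX^a_T=\sum_a(\bar x^a+I^a_T)+\one^\top D_T$. If a reachable regime has more than $m$ successors, the market is incomplete whatever the prices are.

\subsection{Solvability}
The following theorem is our main result.

\begin{thm}\label{main}
Let $\Pi=\R^m$ or $\Pi=\R^m_+$. There is a dense $G_\delta$ set $\cG\subseteq\cD$ with the following properties.
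\begin{enumerate}
\item[\rm(i)] If $\phi\in\cG$, then a Radner equilibrium exists for all utility functions satisfying Assumption \ref{assu} and all $i_0$, $D_0$, $(\bar x^a,\bar\pi^a)_a$. Its coefficients $\mu_t$, $\gamma_{j,t}$ and its portfolios $\pi^a_t$ are Borel functions of $(t,\al,\xi_{t-})$, where $\xi$ is an adapted $\R^n$-valued process that changes only when the regime switches.
\item[\rm(ii)] For every $\varepsilon>0$, there is a $\cD$-valued random variable $\sigma$ with $\|\sigma\|\leq\varepsilon$ such that, for every $\phi\in\cD$, we have $\phi+\sigma\in\cG$ almost surely.
\end{enumerate}
\end{thm}

\begin{remark}
Property (ii) implies that $\cG$ is prevalent in the sense of Hunt, Sauer and Yorke \cite{HSY}. So the exceptional economies are negligible in measure as well as in category. The variable $\sigma$ only serves to measure sets of economies. It is not a risk that the investors face.
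\end{remark}

The proof of Theorem \ref{main} is completed in Section \ref{sec:solve}. We first show that the exceptional set can be nonempty, by placing the mechanism of Hart \cite{Ha} at every instant.

\begin{thm}\label{counter}
Let $m=n=2$, $\ell=4$ and $\Pi=\R^2$. There is an economy with constant data, common beliefs and utility functions satisfying Assumption \ref{assu} that has no Radner equilibrium.
\end{thm}

\begin{proof}
Let $i_0=1$, $\cJ_1=\{2,3\}$, $\cJ_2=\cJ_3=\{4\}$ and $\cJ_4=\emptyset$. Let all the intensities equal $1$, and put $D_0=0$, $\bar x^a=0$ and
\[
d^{12}=d^{13}=(1,0)^\top,\qquad d^{24}=d^{34}=(0,1)^\top.
\]
The only incomes are $e^{1,12}=1$ and $e^{2,12}=-1$. Let $U_1(x)=-\exp(-x)$ and $U_2(x)=-\exp(-x)-\exp(-2x)$. The absolute risk aversion of $U_2$ is strictly decreasing, with values in $(1,2)$. Suppose that an equilibrium exists.

\textbf{Step 1: First-order conditions.}
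The optimal utilities are finite, so $U_a'(X^a_T)$ is integrable by \eqref{UU}. Put $Z^a_t=\E[U_a'(X^a_T)\mid\mathcal F_t]$, and let $\QQ^a$ have density $Z^a_T/Z^a_0$. Bounded portfolios have bounded gains, because there are at most two switches. Perturbing $\pi^a$ by such portfolios shows that $S$ is a $\QQ^a$-martingale. Let $w^a_j>0$ be the $\QQ^a$-intensity of a switch to $j$. By martingale representation and Girsanov's theorem (see \cite{Br}),
\begin{equation}\label{foc}
\dd Z^a_t=Z^a_{t-}\sum_j(w^a_{j,t}-1)(\dd N^{\al j}_t-\dd t),\qquad \mu+\sum_jw^a_j\gamma_j=0.
\end{equation}

\textbf{Step 2: After the first switch.}
Let $\tau<T$ be the time of the first switch. In regimes $2$ and $3$, the price $S_2$ is less than $1$ and jumps to $1$ at the next switch. Hence $w^1_4=w^2_4$ by \eqref{foc}, and $\lambda=\log(Z^2/Z^1)$ is constant on $[\tau,T]$. Since $X^1_T+X^2_T=1+D_{2,T}$, we get $X^2_T=f(1+D_{2,T}-\lambda)$, where $f$ is the inverse of $x\mapsto x-u_2(x)$. The function $f$ is strictly convex. From $S_{2,\tau}=\QQ^1(D_{2,T}=1\mid\mathcal F_\tau)$ we obtain
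\[
\frac{S_{2,\tau}}{1-S_{2,\tau}}=\big(\exp(T-\tau)-1\big)\exp\big(f(2-\lambda)-f(1-\lambda)-1\big).
\]
So, given $\tau$, the numbers $S_{2,\tau}$ and $\lambda$ determine each other.

They also determine $X^2_\tau$. Indeed, the process
\[
R_t=X^2_t-f(1-\lambda)(1-S_{2,t})-f(2-\lambda)S_{2,t},\qquad t\in[\tau,T],
\]
changes only through trading gains, is constant in regime $4$, and satisfies $R_T=0$. A switch to regime $4$ must therefore bring it to zero, and \eqref{foc} gives $\dot R=w^1_4R$ until that switch. As $R_T=0$ also when the switch does not occur, we have $R_\tau=0$.

\textbf{Step 3: Before the first switch.}
In regime $1$, both $\gamma_{2,t}$ and $\gamma_{3,t}$ have the first component $1-S_{1,t-}>0$. If they differ, they are linearly independent, so $w^1_j=w^2_j$ for $j=2,3$ by \eqref{foc}. Both switches then lead to the same $\lambda$, hence to the same prices, which is absurd. Thus $\gamma_{2,t}=\gamma_{3,t}$ for a.e.\ $t$. By Step 2, both switches lead to the same wealth $X^2_t$. But they yield the same trading gains and different incomes, a contradiction.
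\end{proof}

\section{The equilibrium system}\label{sec:system}
In this section, we reduce the equilibrium problem to a system of ODEs and derive an a priori estimate for it.

We first describe the market at a single instant in regime $i$. For $j\in\cJ_i$, let $\gamma_j\in\R^m$ be the shock, $g^a_j\in\R$ the trading gain of investor $a$ at the switch to $j$, and $w^a_j>0$ the risk-adjusted intensity that this investor assigns to the switch. Put
\[
y=(y_j)_{j\in\cJ_i},\qquad y_j=\big((g^a_j)_a,\,\gamma_j,\,(\log w^a_j)_a\big)\in\R^{2n+m}.
\]
We regard $\gamma$ as the matrix with rows $\gamma_j^\top$, and $g^a$, $w^a$ as vectors indexed by $j$. Let
\[
\beta(y)=\max_a\gamma^\top w^a\in\R^m,
\]
where the maximum is taken componentwise. We call $y$ a \emph{local equilibrium} if there are $\pi^1,\ldots,\pi^n\in\Pi$ such that, for every $a$,
\begin{equation}\label{LE}
\sum_{a'}\pi^{a'}=\one,\qquad g^a=\gamma\pi^a,\qquad(\theta-\pi^a)^\top\big(\gamma^\top w^a-\beta(y)\big)\leq0\quad\text{for all }\theta\in\Pi.
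\end{equation}
Taking $\theta=0$ and $\theta=2\pi^a$ gives
\begin{equation}\label{slack}
(w^a)^\top g^a=(\pi^a)^\top\beta(y).
\end{equation}

Our state variable $\xi\in\R^n$ is the vector of terminal wealths that the investors will have if no further switch occurs. The unknowns are the maps
\[
\psi^i=(x^i,P^i,Y^i):[0,T]\times\R^n\to\R^n\times\R^m\times\R^n,\qquad i\in\cM.
\]
They give the current wealths, the prices net of $D_t$, and the logarithms of the marginal utilities of wealth. Define
\begin{gather*}
\psi_*(\xi)=\big(\xi,\,0,\,(u_a(\xi^a))_a\big),\\
b^i(y)=\Big(\big((w^a)^\top g^a\big)_a,\ \beta(y),\ \Big(\sum_{j\in\cJ_i}w^a_j\Big)_a\Big),\qquad
c^i(\phi(t))=\Big(0,\ 0,\ \Big(\sum_{j\in\cJ_i}q^{a,ij}(t)\Big)_a\Big).
\end{gather*}
Both $b^i$ and $c^i$ are locally Lipschitz, and they vanish if $\cJ_i=\emptyset$. The \emph{equilibrium system} is
\begin{equation}\label{system}
\begin{cases}
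\displaystyle\psi^i(t,\xi)=\psi_*(\xi)+\int_t^T\big[b^i(y^i(s,\xi))-c^i(\phi(s))\big]\dd s,\medskip\\
y^i(t,\xi)\text{ is a local equilibrium},\medskip\\
\psi^i(t,\xi)+\phi^{ij}(t)+y^i_j(t,\xi)\in\psi^j(t,\R^n),\qquad j\in\cJ_i,\ i\in\cM.
\end{cases}
\end{equation}
A \emph{solution on $[t_0,T]$} consists of continuous maps $\psi^i$ and bounded Borel maps $y^i$ on $[t_0,T]\times\R^n$ such that, for every $\xi$, the first line holds for all $t$ and the other two hold for a.e.\ $t$.

\begin{remark}
The map $\xi\mapsto x^i(t,\xi)$ need not be injective. The surface $\psi^i(t,\R^n)$ may thus fold, so that several prices correspond to one distribution of wealth. This is why we do not use current wealth as the state variable.
\end{remark}

\begin{thm}\label{verify}
If \eqref{system} has a solution on $[0,T]$, then, for all $i_0$, $D_0$ and $(\bar x^a,\bar\pi^a)_a$, there is a Radner equilibrium of the form described in Theorem \ref{main}{\rm(i)}.
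\end{thm}

\begin{proof}
\textbf{Step 1: Construction.}
At each $(t,\xi)$ where the last two lines of \eqref{system} hold, let $\Xi^{ij}(t,\xi)$ be the lexicographically smallest $\xi'$ with
\[
\psi^j(t,\xi')=\psi^i(t,\xi)+\phi^{ij}(t)+y^i_j(t,\xi).
\]
These $\xi'$ form a compact set, since $\psi^j-\psi_*$ is bounded. If $\Pi=\R^m_+$, choose the lexicographically smallest portfolios in \eqref{LE}. If $\Pi=\R^m$, choose $\pi^a=\one/n+\gamma^+(g^a-\gamma\one/n)$, where $\gamma^+$ is the Moore--Penrose inverse. All these choices are Borel. At the remaining, exceptional, points put $y^i=0$, $\pi^a=\one/n$ and $\Xi^{ij}(t,\xi)=\xi$.

Given $\xi_0$, let $\xi_t$ be constant between switches, with $\xi_t=\Xi^{ij}(t,\xi_{t-})$ at a switch from $i$ to $j$. Along each path the exceptional times form a Lebesgue null set. As the switches have intensities, almost surely none occurs at such a time. Define
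\[
X_t=x^{\alpha_t}(t,\xi_t),\qquad S_t=D_t+P^{\alpha_t}(t,\xi_t),\qquad(\log Z^a_t)_a=Y^{\alpha_t}(t,\xi_t),
\]
and evaluate $g,\gamma,w,\beta,\pi$ at $(t,\al,\xi_{t-})$. By \eqref{data}, \eqref{system} and \eqref{slack},
\begin{align*}
\dd S_t&=-\beta\dd t+\sum_j\gamma_j\dd N^{\al j}_t,& S_T&=D_T,\\
\dd X^a_t&=(\pi^a)^\top\dd S_t+\dd I^a_t,& X^a_T&=\xi^a_T,\\
\dd Z^a_t&=Z^a_{t-}\sum_j\Big(\frac{w^a_j}{q^{a,\al j}}-1\Big)\big(\dd N^{\al j}_t-q^{a,\al j}\dd t\big),& Z^a_T&=U_a'(X^a_T).
\end{align*}
The portfolios clear the market. They are admissible because $\gamma\pi^a=g^a$ and $(\pi^a)^\top\beta=(w^a)^\top g^a$ are bounded.

\textbf{Step 2: Optimality.}
Since $w^a_j/q^{a,ij}$ is bounded, $Z^a$ is a positive square-integrable $\PP^a$-martingale. Under the measure $\QQ^a$ with density $Z^a_T/Z^a_0$, a switch to $j$ has the bounded intensity $w^a_j$. By the Cauchy--Schwarz inequality, $\pi^\top\beta$ and $\pi^\top\gamma_j$ are $\QQ^a\otimes\dd t$-integrable for every $\pi\in\mathcal U^a$. Let $X'$ be the wealth generated by $\pi$ from $X^a_0$. Concavity and \eqref{LE} yield
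\[
\E^a[U_a(X'_T)-U_a(X^a_T)]\leq\E^a[Z^a_T(X'_T-X^a_T)]
=Z^a_0\,\E^{\QQ^a}\int_0^T(\pi-\pi^a)^\top(\gamma^\top w^a-\beta)\dd t\leq0.
\]
Here $U_a(X^a_T)$ is integrable by \eqref{UU}. So $\pi^a$ is optimal.

\textbf{Step 3: Initial condition.}
It remains to choose $\xi_0$ so that $X^a_0=\bar x^a+(\bar\pi^a)^\top S_0$ for all $a$. This means that $\xi_0$ is a fixed point of
\[
\xi\mapsto\xi-x^{i_0}(0,\xi)+\big(\bar x^a+(\bar\pi^a)^\top(D_0+P^{i_0}(0,\xi))\big)_a.
\]
This map is continuous and bounded, so Brouwer's theorem applies.
\end{proof}

\begin{remark}
The price $S$ constructed above is a $\QQ^a$-supermartingale. If $D_0>0$ and $d^{ij}\geq0$ componentwise, it follows that $S\geq D_0$. Then \eqref{price} can be written in the multiplicative form used in \cite{SX}, with relative shocks greater than $-1$.
\end{remark}

From now on, constants may depend on $T$, $m$, $n$, $(\cJ_i)_i$ and $\Pi$ without mention.

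\begin{lemma}\label{apriori}
For every $\Lambda\geq1$, there is a constant $R_0=R_0(\Lambda)$ with the following property. If $A\leq\Lambda$ and $\|\phi\|\leq\Lambda$, then every solution of \eqref{system} on an interval $[t_0,T]$ satisfies $|\psi^i(t,\xi)-\psi_*(\xi)|\leq R_0$ for all $i$, $\xi$ and $t\in[t_0,T]$.
\end{lemma}

\begin{proof}
Write $(x,P,Y)=\psi^i(t,\xi)$. Since $w^a_j>0$, and since $\sum_a(w^a)^\top g^a=\one^\top\beta$ by \eqref{slack}, the first line of \eqref{system} gives
\begin{equation}\label{two}
Y^a\geq u_a(\xi^a)-C,\qquad\sum_a(x^a-\xi^a)=\one^\top P.
\end{equation}

Steps 1 and 2 of the previous proof apply equally to the economy started at time $t$ in the state $(i,\xi)$. A constant portfolio $\theta\in[0,2]^m$ yields the terminal wealth $x^a-\theta^\top P+\Gamma$, where $|\Gamma|$ is at most $C$ times the number of switches. In particular, $\E^a[\exp(A|\Gamma|)]\leq C$. By optimality and \eqref{UU},
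\begin{align*}
\exp(Y^a)=\E^a[U_a'(X^a_T)]&\leq-A\,\E^a[U_a(X^a_T)]\leq-A\,\E^a[U_a(x^a-\theta^\top P+\Gamma)]\\
&\leq CU_a'(x^a-\theta^\top P).
\end{align*}
Thus $Y^a\leq u_a(x^a-\theta^\top P)+C$. As $u_a'\leq-1/A$, comparison with \eqref{two} shows that
\begin{equation}\label{three}
x^a-\xi^a\leq\theta^\top P+C,\qquad\theta\in[0,2]^m.
\end{equation}
Sum \eqref{three} over $a$, using $\theta$ for one investor and $0$ for the others. By \eqref{two}, we get $(\one-\theta)^\top P\leq C$ for all $\theta\in[0,2]^m$, so $|P|\leq C$. Now \eqref{two} and \eqref{three} give $|x-\xi|\leq C$, and the two bounds on $Y^a$ give $|Y^a-u_a(\xi^a)|\leq C$.
\end{proof}

\section{Selection of the price shocks}\label{sec:selection}
In this section, we solve the last two lines of \eqref{system} at a fixed time. We fix a regime $i$ with $J:=\#\cJ_i\geq1$, and $j$ ranges over $\cJ_i$.

We use two groups of standard facts.
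\begin{enumerate}
\item[(F1)] \emph{Semialgebraic sets} (see \cite[Chapters 2 and 9]{BCR} and \cite[Chapter 5]{YC}). A set defined by polynomial inequalities and quantifiers is semialgebraic. Its dimension is a topological invariant and does not increase under projections. If the dimension is at most $k$, then all but finitely many level sets of a coordinate have dimension at most $k-1$. Moreover, for $\eta\in(0,1]$, the part of the set in a ball of radius $R$ can be covered by $C\eta^{-k}$ balls of radius $\eta$. Here $C$ depends only on $R$, the ambient dimension, and the number and degrees of the defining polynomials.
\item[(F2)] \emph{Degree modulo two} (see \cite[Chapter VIII]{Do}). Let $F$ map an open subset $O$ of a $k$-dimensional manifold continuously into $\R^k$. If $F^{-1}(p)$ is compact, a degree $\deg(F,O,p)\in\mathbb Z/2\mathbb Z$ is defined. It vanishes if $F^{-1}(p)$ is empty, and it is additive over disjoint open sets that cover $F^{-1}(p)$. It equals $1$ if $F$ is a homeomorphism over a neighborhood of $p$. It is invariant under homotopies of $(F,p)$ whose solutions stay in a compact subset of $O$.
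\end{enumerate}

\subsection{The set of local equilibria}
Let $\nu=J$ if $\Pi=\R^m_+$, and $\nu=\min\{m,J\}$ if $\Pi=\R^m$. Let $\cN$ be the set of triples $(L,\gamma,v)$, where $L$ is a $\nu$-dimensional subspace of $\R^J$, the columns of $\gamma\in\R^{J\times m}$ lie in $L$, and $v\in\R^{nJ}$. This is a vector bundle over a compact Grassmannian, hence a manifold. Its dimension is
\[
\nu(J-\nu)+\nu m+nJ=(n+m)J.
\]
Define the set of feasible gains by
\[
\cK(L,\gamma)=
\begin{cases}
\big\{(\gamma\pi^a)_a:\pi^a\in\R^m_+,\ \sum_a\pi^a=\one\big\}&\text{if }\Pi=\R^m_+,\smallskip\\
\big\{(g^a)_a:g^a\in L,\ \sum_ag^a=\gamma\one\big\}&\text{if }\Pi=\R^m.
\end{cases}
\]
It is closed and convex, varies continuously with $(L,\gamma)$, and contains $\bar g=(\gamma\one/n)_a$.

Let $g$ minimize $\sum_{a,j}\exp(v^a_j-g^a_j)$ over $\cK(L,\gamma)$. Comparison with $\bar g$ bounds any candidate from below, and $\sum_ag^a=\gamma\one$ then bounds it from above. So the minimizer exists, is unique by strict convexity, and is continuous in $(L,\gamma,v)$. With $w^a_j=\exp(v^a_j-g^a_j)$, it is characterized by
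\begin{equation}\label{VI}
g\in\cK(L,\gamma),\qquad\sum_a(w^a)^\top(\tilde g^a-g^a)\leq0\quad\text{for all }\tilde g\in\cK(L,\gamma).
\end{equation}
Put
\[
\iota(L,\gamma,v)=(g,\gamma,\log w),\qquad\cC=\iota(\cN).
\]
The map $\iota$ is continuous, and it is proper because $v=g+\log w$. Let $\cC_0$ be empty if $\Pi=\R^m_+$, and let $\cC_0=\iota(\{\operatorname{rank}\gamma<\nu\})$ if $\Pi=\R^m$.

Every $y\in\cC\setminus\cC_0$ is a local equilibrium. Indeed, if $\Pi=\R^m_+$, then \eqref{VI} says that each stock is held only by investors who maximize the corresponding component of $\gamma^\top w^a$. If $\Pi=\R^m$, then $L$ is the range of $\gamma$, so the gains are attained by portfolios that sum to $\one$, and \eqref{VI} says that $\gamma^\top w^a$ does not depend on $a$.

For $s_0\in\R$ and $k\geq0$, a \emph{cube of generation $k$} is a product of open intervals $s_0+2^{-k}(l,l+1)$, $l\in\mathbb Z$, in the space $\R^{(2n+m)J}$ of the variable $y$. Let $H_k$ consist of $\cC_0$ and of the points of $\cC$ that lie in no cube of generation $k$. Then $H_k\subseteq H_{k+1}$.

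\begin{lemma}\label{cover}
One can choose $s_0$ so that, for all $R>0$, $k\geq0$ and $\eta\in(0,1]$, the set $\{y\in H_k:|y|\leq R\}$ is covered by $C(R)\,2^k\eta^{1-(n+m)J}$ balls of radius $\eta$.
\end{lemma}

\begin{proof}
We use the coordinates $w$ in place of $\log w$, a change that is bi-Lipschitz on $\{|y|\leq R\}$. Identify $L$ with its orthogonal projection. The set of $(L,\gamma,g,w)$ with $w>0$ that satisfy \eqref{VI} is semialgebraic and homeomorphic to $\cN$. Hence $\cC$ is semialgebraic of dimension at most $(n+m)J$. When $\Pi=\R^m$, the condition $\operatorname{rank}\gamma<\nu$ defines a nowhere dense semialgebraic subset of this manifold. So $\cC_0$ has dimension at most $(n+m)J-1$.

By (F1), the level sets in $\cC$ of each coordinate of $y$ have dimension at most $(n+m)J-1$, apart from finitely many levels. Choose $s_0$ so that none of these levels differs from $s_0$ by a dyadic rational. The set in the lemma lies in the union of $\cC_0$ and at most $C(R)2^k$ of the remaining level sets. These level sets are defined by the same number of polynomials of the same degrees, so (F1) gives the result.
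\end{proof}

We fix such an $s_0$. It does not depend on the utility functions or on $\phi$.

\subsection{The switching equation}
Let $\Psi$ be the set of families $\psi=(\psi^j)_{j\in\cM}$ of continuous maps $\R^n\to\R^{2n+m}$ with $\|\psi-\psi_*\|<\infty$, where $\|\cdot\|$ is the supremum over regimes and over $\xi$. For $\psi\in\Psi$ and $p=(p_j)_j\in\R^{(2n+m)J}$, consider the equation
\begin{equation}\label{switch}
\psi^j(\xi_j)-y_j=p_j,\quad j\in\cJ_i,\qquad y=\iota(L,\gamma,v).
\end{equation}
The unknown $(L,\gamma,v,(\xi_j)_j)$ ranges over the manifold $\cN\times\R^{nJ}$, whose dimension equals the number of equations. For $p_j=\psi^i(t,\xi)+\phi^{ij}(t)$, this is the last line of \eqref{system}. For $\xi\in\R^n$, put
\[
\cB(\xi,R)=\{p:|p_j-\psi_*(\xi)|\leq R\text{ for all }j\}.
\]

\begin{lemma}\label{degree}
If $\|\psi-\psi_*\|\leq R$ and $p\in\cB(\xi,R)$, then every solution of \eqref{switch} satisfies
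\[
|y|+\max_j|\xi_j-\xi|\leq C_0(R,A).
\]
Moreover, for all $\psi\in\Psi$ and all $p$, the equation \eqref{switch} has degree $1$ on $\cN\times\R^{nJ}$.
\end{lemma}

\begin{proof}
The three components of \eqref{switch} give
\[
|\gamma_j|\leq2R,\qquad|\xi^a_j-\xi^a-g^a_j|\leq2R,\qquad\big|\log w^a_j-u_a(\xi^a+g^a_j)+u_a(\xi^a)\big|\leq2R(1+A).
\]
Hence $|\bar g|\leq C$. Also, $w^a_j\leq C\exp(-g^a_j/A)$ if $g^a_j\geq0$, and $1/C\leq w^a_j\leq C\exp(A|g^a_j|)$ if $g^a_j\leq0$. It follows that each term $w^a_j(g^a_j-\bar g^a_j)$ is at most $C$. The sum of these terms is nonnegative by \eqref{VI}, so each of them is at least $-C$. This gives $g^a_j\geq-C$. Since $\sum_ag^a=\gamma\one$, we get $|g|\leq C$, and the asserted bound follows.

To compute the degree, deform each $\psi^j$ linearly into $\xi\mapsto(\xi,0,-\xi)$, and deform $p$ linearly into a point whose middle components form a matrix of full rank. The bound just proved used only the bounds on the slope of $u_a$. These also hold for every convex combination of $u_a$ and $x\mapsto-x$, so the solutions stay in a compact set. At the end of the homotopy the equation reads
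\[
(\xi_j-g_j,\ -\gamma_j,\ -\xi_j+g_j-v_j)=p_j,\qquad j\in\cJ_i.
\]
It determines $\gamma$, then $L$ and $v$, and then $(\xi_j)_j$, uniquely and continuously for all nearby $p$. So the degree is $1$.
\end{proof}

We now define the selection. Let
\[
\delta_k(\psi,p)=\inf\Big\{\max_j|\psi^j(\xi_j)-y_j-p_j|:\ y\in H_k,\ \xi_j\in\R^n\Big\}.
\]
It is nonincreasing in $k$ and satisfies
\begin{equation}\label{dlip}
\delta_k(\psi',p')\geq\delta_k(\psi,p)-\|\psi-\psi'\|-|p-p'|.
\end{equation}
If $\delta_k(\psi,p)>0$, then no solution of \eqref{switch} has $y\in H_k$. In that case the equation has a degree on the open set $\{y\in Q\}$ for every cube $Q$ of generation at most $k$. We call it the degree of $Q$.

We say that the pair $(\psi,p)$ is \emph{regular} if $\delta_k(\psi,p)>0$ for all $k$. Fix an enumeration of the cubes. For a regular pair, let $Q_0$ be the first cube of generation $0$ that has degree $1$, and let $Q_{k+1}$ be the first cube of generation $k+1$ inside $Q_k$ that has degree $1$. These cubes exist by Lemma \ref{degree} and additivity. Define $\hat y^i(\psi,p)$ as the unique point of $\bigcap_k\overline Q_k$.

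Each $Q_k$ contains the $y$-component of a solution, and the solution set is compact. Hence $\hat y^i(\psi,p)$ is the $y$-component of a solution. It does not lie in $H_0\supseteq\cC_0$, so it is a local equilibrium.

To measure the stability of this selection, let $\chi(s)=\min\{1,\max\{2-s,0\}\}$ and put
\[
M_\eta(\psi,p)=\sum_{k\geq0}2^{-k}\chi\big(\delta_k(\psi,p)/\eta\big)\in[0,2],\qquad\varrho(\eta)=\eta\log(3+1/\eta),\qquad\eta>0.
\]
With $\varrho(0)=0$, the function $\varrho$ is increasing, concave and subadditive. It satisfies Osgood's condition $\int_0^1\dd\eta/\varrho(\eta)=\infty$.

\begin{lemma}\label{key}
\begin{enumerate}
\item[\rm(i)] If $(\psi,p)$ and $(\psi',p')$ are regular and $\|\psi-\psi'\|+|p-p'|\leq\eta$, then
\begin{equation}\label{point}
\min\big\{1,|\hat y^i(\psi,p)-\hat y^i(\psi',p')|\big\}\leq M_\eta(\psi,p).
\end{equation}
In particular, $\hat y^i$ is continuous on the set of regular pairs, which is a $G_\delta$ set.
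\item[\rm(ii)] If $\|\psi-\psi_*\|\leq R$ and every $\psi^j$ is $R$-Lipschitz, then $(\psi,p)$ is regular for a.e.\ $p$, and
\begin{equation}\label{mean}
\int_{\cB(\xi,R)}M_\eta(\psi,p)\dd p\leq C(R,A)\,\varrho(\eta),\qquad\xi\in\R^n,\ \eta>0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $\delta_k(\psi,p)>\eta$. By \eqref{dlip}, $\delta_k$ is positive on the segment joining the two pairs. By Lemma \ref{degree} and homotopy invariance, the two pairs give the same degree to every cube of generation at most $k$. Hence they have the same $Q_k$, and their selections differ by at most $2^{-k}$.

Let $k^*$ be the first index with $\delta_{k^*}(\psi,p)\leq\eta$. Then $M_\eta(\psi,p)\geq\sum_{k\geq k^*}2^{-k}=2^{1-k^*}$. This gives \eqref{point} at once if $k^*=0$, and by the previous paragraph with $k=k^*-1$ if $k^*\geq1$. If there is no such index, the two selections coincide. Finally, $M_\eta(\psi,p)\to0$ as $\eta\to0$ at a regular pair, and each set $\{\delta_k>0\}$ is open.

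(ii) Let $\eta\leq1$, $p\in\cB(\xi,R)$ and $\delta_k(\psi,p)<2\eta$. Then there is a $p'$ with $|p-p'|<2\eta$ for which \eqref{switch} has a solution with $y\in H_k$. By Lemma \ref{degree}, $|y|+\max_j|\xi_j-\xi|\leq C$. By Lemma \ref{cover}, the possible values of $y$ are covered by $C2^k\eta^{1-(n+m)J}$ balls of radius $\eta$. Those of $(\xi_j)_j$ are covered by $C\eta^{-nJ}$ such balls. Since $\psi$ is Lipschitz, $p$ lies in a fixed union of $C2^k\eta^{1-(2n+m)J}$ balls of radius $(R+3)\eta$ in $\R^{(2n+m)J}$. Therefore
\[
\operatorname{Leb}\{p\in\cB(\xi,R):\delta_k(\psi,p)<2\eta\}\leq C\min\{1,2^k\eta\},
\]
and this bound is trivial for $\eta>1$. Letting $\eta\to0$ and then $R\to\infty$ shows that a.e.\ $p$ is regular. Summing over $k$ gives \eqref{mean}, because $\sum_k\min\{2^{-k},\eta\}\leq C\varrho(\eta)$.
\end{proof}

\begin{remark}
The right-hand side of \eqref{point} involves only the first pair. So only one of the two maps needs a controlled Lipschitz constant. This is essential in the next section.
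\end{remark}

\section{Solvability of the equilibrium system}\label{sec:solve}
In this section, we solve \eqref{system} for generic $\phi$ and prove Theorem \ref{main}.

Fix an integer $\Lambda\geq1$, and consider utility functions with $A=\Lambda$ and data with $\|\phi\|<\Lambda$. Constants below may depend on $\Lambda$, but not otherwise on the utility functions or the data. With $R_0$ and $C_0$ from Lemmas \ref{apriori} and \ref{degree}, let
\[
R_1=C_0(R_0+1+\Lambda,\Lambda).
\]
Let $\hat b^i$ be the composition of $b^i$ with the coordinatewise projection onto $\{|y|\leq R_1\}$. It is bounded and Lipschitz. Choose $B$ such that $|\hat b^i|+|c^i(p)|\leq B$ for all $i$ and all $p\in\R^K$ with $|p|\leq\Lambda+1$.

For $z\in\R^{2n+m}$ and $p=(p^{ij})\in\R^K$, write $z+p^i=(z+p^{ij})_{j\in\cJ_i}$, and put
\[
F^i(\psi,z,p)=\hat b^i\big(\hat y^i(\psi,z+p^i)\big)
\]
whenever the pair is regular. If $\cJ_i=\emptyset$, we put $F^i=0$; then $\psi^i=\psi_*$ below and nothing has to be estimated. By \eqref{point},
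\begin{equation}\label{Fest}
|F^i(\psi,z,p)-F^i(\psi',z',p')|\leq CM_\eta(\psi,z+p^i)\quad\text{if }\|\psi-\psi'\|+|z-z'|+|p-p'|\leq\eta,
\end{equation}
provided that both terms are defined.

\subsection{The averaged system}
Let $V$ be uniformly distributed on $[-1,1]^K$, and let $\E$ denote the expectation with respect to $V$. For $r\in(0,1]$, consider the averaged system
\begin{equation}\label{avg}
\psi^i(t,\xi)=\psi_*(\xi)+\int_t^T\E\Big[F^i\big(\psi(s),\psi^i(s,\xi),\phi(s)+rV\big)-c^i\big(\phi(s)+rV\big)\Big]\dd s,
\end{equation}
where $\psi(s)=(\psi^j(s,\cdot))_{j\in\cM}$.

\begin{lemma}\label{exist}
The system \eqref{avg} has a solution $\psi[\phi,r]$ that is $B$-Lipschitz in $t$ and $\Lambda\exp(KBT/r)$-Lipschitz in $\xi$.
\end{lemma}

\begin{proof}
Consider the maps $\psi$ with $\psi(T)=\psi_*$ that are $B$-Lipschitz in $t$ and, at each time $t$, $\Lambda\exp(KB(T-t)/r)$-Lipschitz in $\xi$. For these maps, the right-hand side $\mathcal T\psi$ of \eqref{avg} is well defined by Lemma \ref{key}(ii).

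A change of $z$ translates the uniform density of $z+\phi^i(s)+rV^i$. Hence
\[
z\mapsto\E[F^i(\psi(s),z,\phi(s)+rV)]
\]
is $(KB/r)$-Lipschitz. Since $\psi_*$ is $\Lambda$-Lipschitz, $\mathcal T$ maps the class into itself. Moreover, $\psi^i(s,\xi)+\phi^i(s)+rV^i$ lies in $\cB(\xi,BT+\Lambda+1)$ and has a bounded density. So \eqref{Fest} and \eqref{mean} give
\begin{equation}\label{picard}
\|\mathcal T\psi(t)-\mathcal T\psi'(t)\|\leq C(r)\int_t^T\varrho\big(\|\psi(s)-\psi'(s)\|\big)\dd s.
\end{equation}

Let $\psi_k=\mathcal T^k\psi_*$ and $\Delta(t)=\limsup_{k,l\to\infty}\|\psi_k(t)-\psi_l(t)\|$. By \eqref{picard} and Fatou's lemma, $\Delta(t)\leq C(r)\int_t^T\varrho(\Delta(s))\dd s$. Osgood's lemma gives $\Delta=0$. Thus the iterates converge uniformly, and their limit solves \eqref{avg} by \eqref{picard}.
\end{proof}

We next show that this solution depends continuously on the data in a weak sense. For $r,r'\in[0,1]$, define the pseudometric
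\[
\dist\big((\phi,r),(\phi',r')\big)=\sup_{t,f}\Big|\int_t^T\E\big[f(s,\phi(s)+rV)-f(s,\phi'(s)+r'V)\big]\dd s\Big|,
\]
where $t\in[0,T]$ and $f:\R\times\R^K\to[-1,1]$ is $1$-Lipschitz. Clearly,
\begin{equation}\label{distle}
\dist\big((\phi,r),(\phi',r')\big)\leq T\big(\|\phi-\phi'\|+|r-r'|\big).
\end{equation}

\begin{lemma}\label{stable}
For all $r,\varepsilon\in(0,1]$, there are $\eta\in(0,\varepsilon]$ and $\kappa=\kappa_\Lambda(r,\varepsilon)>0$ with the following property. Suppose that $\|\phi\|,\|\phi'\|<\Lambda$, $r'\in[0,1]$ and $\dist((\phi,r),(\phi',r'))<\kappa$. Put $\psi=\psi[\phi,r]$.
\begin{enumerate}
\item[\rm(i)] If $r'>0$, then $\|\psi[\phi',r'](t)-\psi(t)\|\leq\eta$ for all $t$.
\item[\rm(ii)] If $r'=0$, then $\int_0^TM_{2\eta}\big(\psi(s),\psi^i(s,\xi)+(\phi')^i(s)\big)\dd s\leq\varepsilon$ for all $\xi$ and all $i$ with $\cJ_i\neq\emptyset$.
\end{enumerate}
\end{lemma}

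\begin{proof}
Let $\kappa,h\in(0,1]$, to be chosen later. The constants in this proof depend on $r$ and $\Lambda$, but not on $r'$, $\xi$, $h$ or $\kappa$. Fix $i$ and $\xi$, extend $\psi$ as a constant in time on each side of $[0,T]$, and write
\[
z(s)=\psi^i(s,\xi),\qquad p_s=\phi(s)+rV,\qquad p'_s=\phi'(s)+r'V.
\]

\textbf{Step 1: Transfer of the key estimate.}
Let $\zeta:\R\to[h,\infty)$ be $4B$-Lipschitz, and put
\[
G_\zeta(s,p)=M_{\zeta(s)}\big(\psi(s),z(s)+p^i\big).
\]
This function is bounded by $2$. It is $(C/h)$-Lipschitz, by \eqref{dlip} and because both partial derivatives of $\chi(\delta/\zeta)$ are bounded by $2/\zeta$. Hence \eqref{mean} and the definition of $\dist$ give
\begin{equation}\label{transfer}
\int_t^T\E\big[G_\zeta(s,p_s)+G_\zeta(s,p'_s)\big]\dd s\leq C\int_t^T\varrho(\zeta(s))\dd s+\frac{C\kappa}{h}.
\end{equation}

\textbf{Step 2: Changing the data.}
Let $r'>0$. Put $f(s,p)=F^i(\psi(s),z(s),p)$. This is a bounded Borel function, defined for each $s$ at a.e.\ $p$. Let $f_h(s,p)$ be its average over the ball of radius $h$ around $(s,p)$. Then $f_h$ is bounded and $(C/h)$-Lipschitz. By \eqref{Fest}, we have $|f-f_h|\leq CG_\zeta$ with $\zeta\equiv(2B+1)h$, wherever $f$ is defined. Apply \eqref{transfer} to $f-f_h$ and the definition of $\dist$ to $f_h$. This yields
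\begin{equation}\label{changedata}
\Big|\int_t^T\E\big[f(s,p'_s)-f(s,p_s)\big]\dd s\Big|\leq C\Big(\varrho(h)+\frac\kappa h\Big).
\end{equation}
The corresponding expression with $c^i$ in place of $f$ is at most $C\kappa$, since $c^i$ is Lipschitz on $\{|p|\leq\Lambda+1\}$.

\textbf{Step 3: Changing the solution.}
Let $\psi'=\psi[\phi',r']$ and $\Delta(s)=\|\psi'(s)-\psi(s)\|$, which is $2B$-Lipschitz. By \eqref{Fest}, for a.e.\ value of $V$,
\[
\big|F^i\big(\psi'(s),(\psi')^i(s,\xi),p'_s\big)-f(s,p'_s)\big|\leq CG_{2\Delta+h}(s,p'_s).
\]
Subtract the two equations \eqref{avg}, use \eqref{transfer} and \eqref{changedata}, and take the supremum over $i$ and $\xi$. With $h=\sqrt\kappa$ we obtain
\[
\Delta(t)\leq C\varrho(\sqrt\kappa)+C\int_t^T\varrho(\Delta(s))\dd s.
\]
By Osgood's lemma, $\sup_t\Delta(t)$ is bounded by a function of $(\kappa,r,\Lambda)$ that tends to zero with $\kappa$.

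\textbf{Step 4: Choice of the constants.}
By \eqref{transfer} with $h=\eta$ and $\zeta\equiv2\eta$, the integral in (ii) is at most $C\varrho(\eta)+C\kappa/\eta$. Choose $\eta\leq\varepsilon$ so that the first term is at most $\varepsilon/2$. Then choose $\kappa$ so that the second term is at most $\varepsilon/2$ and the bound of Step 3 is at most $\eta$.
\end{proof}

\subsection{Removing the average}
Let $\cO_{\Lambda,\varepsilon}$ be the set of $\phi'\in\cD$ with $\|\phi'\|<\Lambda$ such that
\begin{equation}\label{open}
\dist\big((\phi,r),(\phi',0)\big)<\kappa_\Lambda(r,\varepsilon)\quad\text{for some }r\in(0,1]\text{ and some }\phi\text{ with }\|\phi\|<\Lambda.
\end{equation}
It is open by \eqref{distle}, and it does not depend on the utility functions.

\begin{thm}\label{solve}
Suppose that Assumption \ref{assu} holds with $A=\Lambda$ and that $\phi'\in\bigcap_{k\geq1}\cO_{\Lambda,1/k}$. Then the system \eqref{system} with data $\phi'$ has a solution on $[0,T]$.
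\end{thm}

\begin{proof}
\textbf{Step 1: Convergence.}
Let $\varepsilon$ be the reciprocal of an integer. Take $(\phi,r)$ from \eqref{open} and $\eta\leq\varepsilon$ from Lemma \ref{stable}. By \eqref{distle}, we still have $\dist((\phi,r),(\phi',r'))<\kappa_\Lambda(r,\varepsilon)$ for all small $r'>0$. For these $r'$, the map $\psi[\phi',r']$ is within $\eta$ of $\psi[\phi,r]$. As $\varepsilon$ is arbitrary, $\psi[\phi',r']$ converges uniformly when $r'\to0$. The limit $\bar\psi$ is continuous, $B$-Lipschitz in $t$, and within $\eta$ of $\psi[\phi,r]$.

\textbf{Step 2: Regularity at almost every time.}
Fix $i$, $\xi$ and $k$, and let $E$ be the set of times $s$ at which
\[
\delta_k\big(\bar\psi(s),\bar\psi^i(s,\xi)+(\phi')^i(s)\big)=0.
\]
Let $\varepsilon$, $\eta$ and $\psi=\psi[\phi,r]$ be as in Step 1. For $s\in E$, \eqref{dlip} gives
\[
\delta_k\big(\psi(s),\psi^i(s,\xi)+(\phi')^i(s)\big)\leq2\eta,
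\]
so the integrand in Lemma \ref{stable}(ii) is at least $2^{-k}$. Hence $\operatorname{Leb}(E)\leq2^k\varepsilon$ for every such $\varepsilon$, and $E$ is null. Therefore, for every $\xi$,
\[
y^i(s,\xi)=\hat y^i\big(\bar\psi(s),\bar\psi^i(s,\xi)+(\phi')^i(s)\big)
\]
is defined for a.e.\ $s$. We set it equal to zero elsewhere. It is Borel by Lemma \ref{key}(i), and it satisfies the last two lines of \eqref{system} wherever the pair is regular.

\textbf{Step 3: Passage to the limit.}
The selection is continuous at regular pairs. So, for a.e.\ $s$, the integrand in the equation \eqref{avg} for $\psi[\phi',r']$ converges to $\hat b^i(y^i(s,\xi))-c^i(\phi'(s))$. By dominated convergence, $\bar\psi$ satisfies the first line of \eqref{system} with $\hat b^i$ in place of $b^i$.

\textbf{Step 4: Removing the truncation.}
Let $t_0$ be the smallest time in $[0,T]$ such that $\|\bar\psi(s)-\psi_*\|\leq R_0+1$ for all $s\in[t_0,T]$. On this interval, Lemma \ref{degree} gives $|y^i|\leq R_1$, so $\hat b^i(y^i)=b^i(y^i)$. Thus $(\bar\psi,y)$ solves \eqref{system} on $[t_0,T]$, and Lemma \ref{apriori} gives $\|\bar\psi(t_0)-\psi_*\|\leq R_0$. Since $\bar\psi$ is Lipschitz in time, this forces $t_0=0$.
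\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
Define the $G_\delta$ set
\[
\cG=\bigcap_{\Lambda\geq1}\bigcap_{k\geq1}\Big(\cO_{\Lambda,1/k}\cup\{\phi:\|\phi\|\geq\Lambda\}\Big).
\]
If $\phi\in\cG$, choose an integer $\Lambda>\max\{\|\phi\|,A\}$. Theorems \ref{solve} and \ref{verify} then give (i). Since (ii) implies that $\cG$ is dense, it remains to prove (ii).

\textbf{Step 1: Fast oscillations act as averages.}
On an auxiliary probability space with measure $\PP$, let $W$ be a $K$-dimensional Brownian motion. Let $\Phi$ be the standard normal distribution function, and put, coordinatewise,
\[
\sigma^h(s)=2\Phi\big((W_{s+h}-W_s)/\sqrt h\big)-1,\qquad h>0.
\]
This process is continuous, each $\sigma^h(s)$ has the law of $V$, and its values at two times more than $h$ apart are independent. For $f$ and $t$ as in the definition of $\dist$, the variable $\int_t^Tf(s,\phi(s)+r\sigma^h(s))\dd s$ therefore has mean $\int_t^T\E[f(s,\phi(s)+rV)]\dd s$ and variance at most $2Th$.

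If $\|\phi\|\leq l$ and $r\leq1$, only the values of $f$ on a fixed compact set matter. By the Arzel\`a--Ascoli theorem, finitely many pairs $(t,f)$ then approximate the supremum in $\dist$ to any given accuracy. Chebyshev's inequality gives, for all $l$, $r\in(0,1]$ and $\kappa>0$,
\begin{equation}\label{lln}
\lim_{h\to0}\ \sup_{\|\phi\|\leq l}\PP\Big(\dist\big((\phi,r),(\phi+r\sigma^h,0)\big)\geq\kappa\Big)=0.
\end{equation}

\textbf{Step 2: Construction of $\sigma$.}
Let $r_1=\min\{1,\varepsilon/2\}$. Given $r_l$, put
\[
\kappa_l=\min_{\Lambda,k\leq l}\kappa_\Lambda(r_l,1/k),\qquad r_{l+1}=\min\Big\{\frac{r_l}2,\frac{\kappa_l}{4T}\Big\}.
\]
Choose $h_l$ so that the supremum in \eqref{lln}, with $r=r_l$, $\kappa=\kappa_l/2$ and $h=h_l$, is at most $2^{-l}$. Let the processes $\sigma_l$ be independent, with $\sigma_l$ distributed as $\sigma^{h_l}$, and put $\sigma=\sum_{l\geq1}r_l\sigma_l$. The series converges uniformly, and $\|\sigma\|\leq\varepsilon$.

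Fix $\phi\in\cD$ and put $\phi_l=\phi+\sum_{l'<l}r_{l'}\sigma_{l'}$. It is independent of $\sigma_l$, and $\|\phi_l\|\leq l$ once $l\geq\|\phi\|+\varepsilon$. By the Borel--Cantelli lemma, almost surely
\[
\dist\big((\phi_l,r_l),(\phi_{l+1},0)\big)<\kappa_l/2\quad\text{for all large }l.
\]
Also, $T\|\phi+\sigma-\phi_{l+1}\|\leq2Tr_{l+1}\leq\kappa_l/2$. So \eqref{distle} gives
\[
\dist\big((\phi_l,r_l),(\phi+\sigma,0)\big)<\kappa_l\quad\text{for all large }l.
\]
Now let $\Lambda>\|\phi+\sigma\|$ and $k\geq1$. For large $l$, we have $\|\phi_l\|<\Lambda$ and $\kappa_l\leq\kappa_\Lambda(r_l,1/k)$, so $\phi+\sigma\in\cO_{\Lambda,1/k}$. Hence $\phi+\sigma\in\cG$ almost surely.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
We have shown that regime-switching-induced price shocks can be determined by market clearing in a Markov chain economy, with or without a no-shorting constraint. This holds for generic continuous dividends, incomes and beliefs, and for all investors whose absolute risk aversion lies between two positive constants. The equilibrium is obtained from a system of ODEs, which we solved by means of a selection of the shocks that is log-Lipschitz on average. Without trading constraint, the exceptional set can be nonempty. We do not know whether it is empty under the no-shorting constraint, as Radner's theorem would suggest. Brownian risk, intermediate consumption, and power or mean-variance preferences also lie outside the present method.

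\end{document}
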